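# A Short Convergence Proof for Proximal Gradient with Momentum in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhou, Liang and Varshney (2017) showed that the limit points of the accelerated proximal gradient method for nonconvex programming (APGnc) are critical. They also showed that, under the Kurdyka–Łojasiewicz (KŁ) property, its function values converge finitely, linearly or sublinearly. We derive both statements from one elementary inequality: at each iterate, a concave paraboloid touches the objective from below and never rises above the previous function value. This inequality replaces the sufficient decrease, relative error and continuity conditions of the usual analysis. The proof estimates no step lengths and uses no subdifferential calculus. It gives the original theorem in full, with no larger constants, and also covers the stepsize $1/L$.

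## 1. Introduction

Consider the composite problem

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+g(x), \tag{P}$$

where $f$ has an $L$-Lipschitz gradient, $g$ may be nonsmooth, and neither function need be convex. The APGnc method (Yao et al., 2016; Li et al., 2017) follows each proximal gradient step with an extrapolation, which it keeps only if the objective does not increase.

> **Algorithm 1** (APGnc)
>
> **Input:** $y_1=x_0$, $\beta_k=\frac{k}{k+3}$, stepsize $\eta>0$.
>
> **For** $k=1,2,\dots$
> 1. Choose $x_k\in\operatorname{prox}_{\eta g}(y_k-\eta\nabla f(y_k))$.
> 2. Set $v_k=x_k+\beta_k(x_k-x_{k-1})$.
> 3. Let $y_{k+1}$ minimize $F$ over $\{x_k,v_k\}$.

The main result of Li et al. (2017) is their Theorem 2, which gives explicit rates for $F(x_k)$ under the KŁ property. It rests on their Theorem 1, which describes the limit points.

The established way to prove such results goes through the step length $\|x_k-y_k\|$. One bounds the decrease of $F$ from below by a multiple of its square, and bounds a subgradient from above by a multiple of it. One then uses the vanishing of the step length to control $F$ at limit points. The step length appears in neither theorem, and the goal of this paper is to remove it from the proof as well.

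### 1.1. Main Contributions

We give a self-contained proof of Theorems 1 and 2 of Li et al. (2017) from a single inequality, Lemma 1. The table shows what becomes of each part of the established argument.

| Purpose | Established argument | This paper |
|---|---|---|
| Find a subgradient at $x_k$ | Optimality condition for the proximal map, then a sum rule | Read it off Lemma 1 |
| Bound it by the decrease of $F$ | Prove two estimates involving $\lVert x_k-y_k\rVert$ and combine them | Evaluate Lemma 1 at one point |
| Show that limit points have a common value and are critical | Show $x_k-y_k\to0$, bound $\limsup g(x_{k_j})$, use closedness of $\partial F$ | Pass to the limit in Lemma 1 |
| Obtain the sublinear rate | Integral comparison and two cases for the ratio of successive gaps | One use of Bernoulli's inequality |

The shorter argument also proves slightly more. The constant $d_1$ in the original rates is multiplied by $\frac{1-\eta L}{1+\eta L}$, and the resulting constant remains valid at $\eta=1/L$. Limit points are critical for the Fréchet subdifferential, and hence for the limiting one. We do not treat the inexact and stochastic variants that Li et al. also study.

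### 1.2. Comparison to Related Work

**Descent methods under KŁ:** The three convergence regimes go back to Attouch and Bolte (2009). Attouch et al. (2013) formulated the sufficient decrease, relative error and continuity conditions, and Bolte et al. (2014) introduced the uniformized KŁ property. Li and Lin (2015) applied this framework to a monotone accelerated method.

The closest complete proofs of the function value rates that we know are those of Frankel et al. (2015, Theorem 4 of the arXiv version) and Bento et al. (2024, Theorem 2). Both start from these conditions, and both split the sublinear regime into two cases. The constant $d_2$ of Li et al. has the form produced by the split of Frankel et al. The version of Li et al. that we consulted omits its supplementary proofs, so the table refers to this general framework.

**Surrogate functions:** The function $D$ in our proof is the error of the usual quadratic model of $f$. It is known that a proximal gradient step minimizes $F+D$; see Ahookhosh et al. (2021) for the Bregman form of this identity.

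The closest precursor of Lemma 1 is due to Mairal (2013). He bounds the squared gradient of a smooth nonnegative surrogate error by a multiple of its value, and deduces asymptotic stationarity in terms of directional derivatives. The norm bound in (5) below is an instance of his idea. Related bounds for the difference-of-convex algorithm appear in Abbaszadehpeivasti et al. (2021) and Rotaru et al. (2024). Our contribution is to put the idea in the form (4), which supplies everything the KŁ analysis needs when $g$ is only lower semicontinuous.

**Scalar recursions:** Telescoping a negative power of the gap is classical (Polyak, 1987). Doing so through a concavity inequality is familiar in convex optimization; see, for example, Doikov et al. (2022). We claim no novelty for this device.

## 2. Preliminaries and Assumptions

This section fixes the definitions and hypotheses. Let $h:\mathbb R^d\to(-\infty,+\infty]$ be proper and lower semicontinuous.

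**Definition 1** (Subdifferential and critical point; Rockafellar and Wets, 1998). Let $h(x)<\infty$. The Fréchet subdifferential $\hat\partial h(x)$ consists of the vectors $u$ satisfying

$$h(z)\ge h(x)+\langle u,z-x\rangle+o(\|z-x\|)\quad\text{as }z\to x.$$

The limiting subdifferential $\partial h(x)$ consists of the limits of vectors $u^j\in\hat\partial h(x^j)$ with $(x^j,h(x^j))\to(x,h(x))$. In particular, $\hat\partial h(x)\subseteq\partial h(x)$. We call $x$ critical if $0\in\partial h(x)$.

**Definition 2** (Proximal map). For $\eta>0$, $\operatorname{prox}_{\eta h}(x)$ is the set of minimizers of $z\mapsto h(z)+\frac1{2\eta}\|z-x\|^2$.

**Definition 3** (Uniformized KŁ property). The function $h$ has this property if, whenever it takes a constant finite value $h^*$ on a nonempty compact set $\Omega$, there are $\varepsilon,\lambda,c>0$ and $\theta\in(0,1]$ such that

$$(h(x)-h^*)^{1-\theta}\le c\|u\|\quad\text{for all }u\in\partial h(x) \tag{2}$$

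at every $x$ with $\operatorname{dist}(x,\Omega)<\varepsilon$ and $h^*<h(x)<h^*+\lambda$.

Inequality (2) is the condition $\varphi'(h(x)-h^*)\operatorname{dist}(0,\partial h(x))\ge1$ with $\varphi(t)=\frac c\theta t^\theta$. Thus $c$ and $\theta$ have the same meaning as in Li et al. (2017).

**Assumption 1.** In problem (P):

1. $g$ is proper and lower semicontinuous, and $F$ is bounded below and has bounded sublevel sets;
2. $F$ has the uniformized KŁ property;
3. $f:\mathbb R^d\to\mathbb R$ is differentiable and $\nabla f$ is $L$-Lipschitz.

We use two facts from calculus. The first is Bernoulli's inequality, $1-t^p\ge p(1-t)$ for $t\ge0$ and $0<p<1$. The second is that a function $h$ with $M$-Lipschitz gradient satisfies

$$h(z)\le h(x)+\langle\nabla h(x),z-x\rangle+\tfrac M2\|z-x\|^2\quad\text{for all }x,z. \tag{3}$$

## 3. Main Results

We state the key inequality and the two theorems here. Their complete proofs follow the references. Throughout, $\{x_k\}$ is generated by APGnc with $0<\eta\le1/L$, and

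$$b:=\frac1\eta+L.$$

### 3.1. Convergence Analysis

**Lemma 1.** *Under parts 1 and 3 of Assumption 1, for every $k\ge1$ the value $F(x_k)$ is finite and there is a vector $u_k$ such that*

$$F(x_k)+\langle u_k,z-x_k\rangle-\tfrac b2\|z-x_k\|^2\ \le\ \min\{F(z),\,F(x_{k-1})\}\quad\text{for all }z\in\mathbb R^d. \tag{4}$$

The left side is a paraboloid through $(x_k,F(x_k))$. It lies below $F$, so its slope at $x_k$ is a subgradient by Definition 1. Its peak, at $z=x_k+u_k/b$, is at most $F(x_{k-1})$. Hence

$$u_k\in\hat\partial F(x_k),\qquad \|u_k\|^2\le2b\,\big(F(x_{k-1})-F(x_k)\big). \tag{5}$$

The curvature $b$ does not depend on $k$, so (4) also passes to the limit. This gives the first theorem.

**Theorem 1.** *Under parts 1 and 3 of Assumption 1:*

1. *the sequence $\{x_k\}$ is bounded;*
2. *its set $\Omega$ of limit points is nonempty and compact, and $F$ equals $F^*:=\lim_kF(x_k)$ on $\Omega$;*
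3. *every $\bar x\in\Omega$ satisfies $0\in\hat\partial F(\bar x)$, and so is critical.*

The KŁ property therefore applies to $\Omega$. Together with (5), it gives the rates.

**Theorem 2.** *Let Assumption 1 hold, and let $c,\theta$ be the KŁ constants of $F$ on $\Omega$. Put $r_k:=F(x_k)-F^*$ and $d_0:=2(\frac1\eta+L)$. For every sufficiently large $k_0$ and all $k>k_0$:*

1. *if $\theta=1$, then $r_k=0$;*
2. *if $\theta\in[\frac12,1)$, then $r_k\le\Big(\dfrac{c^2d_0}{1+c^2d_0}\Big)^{k-k_0}r_{k_0}$;*
3. *if $\theta\in(0,\frac12)$, then $r_k\le\Big(\dfrac{2c^2d_0}{(k-k_0)(1-2\theta)}\Big)^{\frac1{1-2\theta}}$.*

Theorem 2 of Li et al. (2017) assumes $\eta<1/L$. It has $d_1$ in place of $d_0$ in item 2, and $c/d_2$ in place of $2c^2d_0$ in item 3, where

$$d_1=\frac{(\frac1\eta+L)^2}{\frac1{2\eta}-\frac L2},\qquad d_2=\min\Big\{\frac1{2cd_1},\ \frac c{1-2\theta}\Big(2^{\frac{2\theta-1}{2\theta-2}}-1\Big)r_{k_0}^{2\theta-1}\Big\}.$$

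(The second entry is read as $+\infty$ if $r_{k_0}=0$.) Since

$$d_1=\frac{1+\eta L}{1-\eta L}\,d_0\ge d_0\qquad\text{and}\qquad \frac c{d_2}\ge2c^2d_1\ge2c^2d_0,$$

our Theorem 2 implies theirs, including its constants.

### 3.2. Adaptive Momentum and the Stepsize $1/L$

The proofs use the extrapolation only through the inequality $F(y_k)\le F(x_{k-1})$. They therefore hold for any choice of $\beta_k$, including the adaptive rule APGnc$^+$ of Li et al. (2017).

The endpoint $\eta=1/L$ shows that Lemma 1 does not depend on sufficient decrease. Take $f(x)=x^2/2$ on $\mathbb R$, let $g$ be the indicator of $\{-1,1\}$, and let $\eta=L=1$. Every proximal step may return either point, and $x_k=(-1)^k$ is a run of APGnc in which all extrapolations are rejected. Here $F(x_k)$ is constant while $|x_k-y_k|=2$. No sufficient decrease inequality holds and the step lengths do not vanish, yet all the results above apply.

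## 4. Conclusion

Each APGnc iterate carries a paraboloid that supports the objective and stays at or below the previous function value. Its slope and peak give the recursion behind the KŁ rates, and its limit identifies the limit points as critical. This one fact yields the main convergence theorem of Li et al. (2017), with a smaller constant and for every stepsize up to $1/L$.

## References

Abbaszadehpeivasti, H., de Klerk, E., and Zamani, M. On the rate of convergence of the difference-of-convex algorithm (DCA). arXiv:2109.13566, 2021.

Ahookhosh, M., Themelis, A., and Patrinos, P. A Bregman forward-backward linesearch algorithm for nonconvex composite optimization: superlinear convergence to nonisolated local minima. *SIAM J. Optim.*, 31(1):653–685, 2021.

Attouch, H. and Bolte, J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116:5–16, 2009.

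Attouch, H., Bolte, J., and Svaiter, B. F. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods. *Math. Program.*, 137:91–129, 2013.

Bento, G. C., Mordukhovich, B. S., Mota, T. S., and Nesterov, Yu. Convergence of descent optimization algorithms under Polyak–Łojasiewicz–Kurdyka conditions. arXiv:2407.00812, 2024.

Bolte, J., Sabach, S., and Teboulle, M. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146:459–494, 2014.

Doikov, N., Mishchenko, K., and Nesterov, Yu. Super-universal regularized Newton method. arXiv:2208.05888, 2022.

Frankel, P., Garrigos, G., and Peypouquet, J. Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. *J. Optim. Theory Appl.*, 165:874–900, 2015. arXiv:1405.1357.

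Li, H. and Lin, Z. Accelerated proximal gradient methods for nonconvex programming. In *NIPS*, pp. 379–387, 2015.

Li, Q., Zhou, Y., Liang, Y., and Varshney, P. K. Convergence analysis of proximal gradient with momentum for nonconvex optimization. In *ICML*, PMLR 70:2111–2119, 2017. arXiv:1705.04925.

Mairal, J. Optimization with first-order surrogate functions. In *ICML*, 2013.

Polyak, B. T. *Introduction to Optimization*. Optimization Software, 1987.

Rockafellar, R. T. and Wets, R. J.-B. *Variational Analysis*. Springer, 1998.

Rotaru, T., Patrinos, P., and Glineur, F. Improved convergence rates for the difference-of-convex algorithm. arXiv:2403.16864, 2024.

Yao, Q., Kwok, J. T., Gao, F., Chen, W., and Liu, T.-Y. Efficient inexact proximal gradient algorithm for nonconvex problems. arXiv:1612.09069, 2016.

## Supplementary Materials

### A. Proof of Lemma 1

Let

$$D(z):=f(y_k)+\langle\nabla f(y_k),z-y_k\rangle+\tfrac1{2\eta}\|z-y_k\|^2-f(z).$$

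Then $\nabla D$ is $b$-Lipschitz, $D(y_k)=0$, and $D\ge0$ by (3) and $\eta\le1/L$.

Up to an additive constant, $F(z)+D(z)$ equals $g(z)+\frac1{2\eta}\|z-y_k+\eta\nabla f(y_k)\|^2$. So the proximal step chooses $x_k$ to minimize $F+D$. This function is proper and lower semicontinuous with bounded sublevel sets, so a minimizer exists and $m:=F(x_k)+D(x_k)$ is finite.

Put $u_k:=-\nabla D(x_k)$. By (3) applied to $D$ at $x_k$, the left side of (4) is at most $m-D(z)$. Since $m=\min(F+D)$ and $D\ge0=D(y_k)$,

$$m-D(z)\le F(z)\qquad\text{and}\qquad m-D(z)\le m\le F(y_k)\le F(x_{k-1}).\qquad\blacksquare$$

### B. Proof of Theorem 1

By (5), $F(x_k)$ is nonincreasing. It is bounded below, so it has a finite limit $F^*$, and (5) then gives $u_k\to0$. For $k\ge1$ the iterates lie in the bounded set $\{F\le F(x_1)\}$, so $\Omega$ is nonempty and compact.

Let $x_{k_j}\to\bar x$. Passing to the limit in (4) along this subsequence gives

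$$F^*-\tfrac b2\|z-\bar x\|^2\le F(z)\quad\text{for all }z. \tag{6}$$

Taking $z=\bar x$ gives $F^*\le F(\bar x)$, and lower semicontinuity gives the reverse inequality. Thus $F(\bar x)=F^*$, and (6) shows that $0\in\hat\partial F(\bar x)$. $\blacksquare$

### C. Proof of Theorem 2

We have $r_k\downarrow0$. If some $r_k$ is zero, so are all later ones, and every claim holds. Assume therefore that all $r_k>0$, and put $A:=c^2d_0$ and $p:=1-2\theta$.

A bounded sequence approaches its set of limit points, so (2) applies at $x_k$ for all $k>k_0$ once $k_0$ is large. By (2) and (5),

$$r_k^{1+p}\le c^2\|u_k\|^2\le A(r_{k-1}-r_k),\qquad\text{so}\qquad t_k:=\frac{r_k}{r_{k-1}}\le\frac A{A+r_k^p}. \tag{7}$$

1. If $\theta=1$, then (7) gives $1\le A(r_{k-1}-r_k)\to0$, a contradiction. Hence $r_k$ does reach zero.

2. If $\theta\in[\frac12,1)$, then $p\le0$. For $k_0$ so large that $r_{k_0}\le1$, we have $r_k^p\ge1$ and hence $t_k\le A/(A+1)$. Multiplying these inequalities gives the claim.

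3. If $\theta\in(0,\frac12)$, then $0<p<1$. Bernoulli's inequality and (7) give

   $$\frac1{r_k^p}-\frac1{r_{k-1}^p}=\frac{1-t_k^p}{r_k^p}\ge\frac{p(1-t_k)}{r_k^p}\ge\frac p{A+r_k^p}. \tag{8}$$

   For $k_0$ so large that $r_{k_0}^p\le A$, the right side is at least $p/(2A)$. Summing gives $r_k^{-p}\ge p(k-k_0)/(2A)$, which is the claim. $\blacksquare$

**Remark** (not needed for the theorems). The original sublinear bound also follows from (8) without the requirement $r_{k_0}^p\le A$, that is, for any $k_0$ after which (7) holds. With $s_k:=r_k^{-p}$, inequality (8) gives

$$p\le A(s_k-s_{k-1})+1-\frac{s_{k-1}}{s_k}\le A(s_k-s_{k-1})+\ln\frac{s_k}{s_{k-1}}.$$

Summing and using $\ln t\le t/2$ yields $p(k-k_0)\le(A+\frac12r_{k_0}^p)\,s_k$. Finally, $A+\frac12r_{k_0}^p\le\max\{2A,r_{k_0}^p\}\le c/d_2$, because $d_0\le d_1$ and $2^{p/(1+p)}-1\le p$.
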